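\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ipt}[2]{\langle #1,#2\rangle}

\title{A Two-Cycle Theorem for the Multiplicative Algorithm\\ for A-Optimal Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the A-criterion and power one, the multiplicative algorithm (MA) is monotonic, but Zhao~\cite{Zhao} observed that it can cycle between two designs. We ask whether MA can fail in any other way, and whether failure is exceptional. We prove that on every finite design space, from every positive starting design, the even and the odd iterates both converge. The two limits either coincide and are optimal, or form a non-optimal cycle, and we describe all cycles explicitly. The corresponding convergence statement for the c-criterion contains Forsythe's conjecture and is known to be false. We also show that a nondegenerate optimal design is locally attracting if its support is indecomposable, and is otherwise missed from almost every starting point. Quadratic regression is an instance of the second case, even when MA strictly improves the objective at every iteration.
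\end{abstract}

\section{Introduction}\label{sec:intro}

In optimal experimental design (OED), a budget of observations is divided among $n$ candidate experiments in order to estimate a parameter in $\bbR^d$ (see e.g., Pukelsheim~\cite{Puk}). Experiment $i\in[n]:=\{1,\dots,n\}$ has a $d\times d$ Fisher information matrix $A_i\succeq0$, which may have any positive rank, and we assume that $\sum_iA_i\succ0$. A design is a point $w$ of the probability simplex $\Delta_n$, and its moment matrix is $M(w):=\sum_iw_iA_i$. Given an optimality criterion $\phi$, the problem is
\begin{equation}
f^*:=\sup_{w\in\Delta_n^+}\{f(w):=\phi(M(w))\},\qquad \Delta_n^+:=\{w\in\Delta_n:M(w)\succ0\}.\tag{OED}\label{eq:OED}
\end{equation}
This work concerns the A-criterion $\phi(M)=-\tr(M^{-1})$. The results apply equally to $-\tr(LM^{-1})$ with $L\succ0$, since one may replace each $A_i$ by $L^{-1/2}A_iL^{-1/2}$.

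A classical method for~\eqref{eq:OED} is the \emph{multiplicative algorithm} (MA) of Silvey, Titterington and Torsney~\cite{STT}, shown in Algorithm~\ref{algo:MA}. Throughout, $\circ$ is the entrywise product, and powers of vectors are taken entrywise.

\begin{algorithm}[ht]
\caption{Multiplicative Algorithm}\label{algo:MA}
\textbf{Input}: $\lambda\in(0,1]$ and $w^0\in\ri\Delta_n:=\{w\in\Delta_n:w>0\}$.\\
\textbf{For} $k\ge0$: set $w^{k+1}:=w^k\circ\nabla f(w^k)^\lambda\big/\ipt{w^k}{\nabla f(w^k)^\lambda}$.
\end{algorithm}

Yu~\cite{Yu} proved that MA is monotonic whenever $\psi(M):=-\phi(M^{-1})$ is differentiable, isotonic and concave. Zhao~\cite{Zhao} gave a short proof based on the matrix Cauchy--Schwarz inequality, and read off conditions for strict monotonicity. For the D-criterion and the criteria $-\tr(M^{-p})$ with $p\in(0,1]$, Yu's convergence theorem~\cite[Theorem~2]{Yu} gives $f(w^k)\to f^*$ for all $\lambda\in(0,1]$, with a single exception: the A-criterion with $\lambda=1$. In that case, \cite[Example~1]{Zhao} shows that for $n=d=2$ and $A_i=e_ie_i^\top$, MA swaps the two weights forever. A similar oscillation for the c-criterion $-c^\top M^{-1}c$ is noted in~\cite{Yu}, where $\lambda=1/2$ is recommended, following Fellman~\cite{Fel} and Torsney~\cite{Tor}. Zhao's example leads to the following question:
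\begin{quote}
\emph{Is cycling between two designs the only way in which MA can fail for the A-criterion? And is such a failure exceptional?}
\end{quote}

The first part does not follow from monotonicity, as the c-criterion shows. Suppose that $c$ selects the leading coefficient in polynomial regression of degree $s$ on nodes $x_1,\dots,x_n$. Then MA with $\lambda=1$ multiplies $w_i$ by $P(x_i)^2$ and normalizes, where $P$ is the monic orthogonal polynomial of degree $s$ for $w$. This is the recursion for the spectral weights of the residual in the conjugate gradient method restarted every $s$ steps~\cite[Eq.~(2)]{CST}. (See~\cite{PWZ,HPWZ} for the link between gradient methods and OED.) Akaike~\cite{Aka} proved that the even and the odd iterates converge when $s=1$, and Forsythe~\cite{For} conjectured this for all $s$. Colbrook, Stepaniants and Townsend~\cite{CST} recently proved the conjecture for $s=2,3$ and disproved it for every $s\ge4$. In their counterexamples, the weights drift forever along a continuum of two-cycles. The A-criterion also has continua of two-cycles, so the same drift has to be ruled out.

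Our main contribution is to rule it out, with no assumption on the design space (Theorem~\ref{thm:cycle}). For the A-criterion and $\lambda=1$, MA converges either to an optimal design or to a single two-cycle. Moreover, every two-cycle has the structure of Zhao's example: its support is \emph{decomposable}, meaning that it splits into groups of experiments that span independent subspaces, and the masses of these groups oscillate. We then answer the second part of the question. If the optimal design is nondegenerate and has a decomposable support, then MA misses it from almost every starting point (Theorem~\ref{thm:ae}). Together, the two theorems characterize the arrangements of ranges of the $A_i$ for which MA always succeeds (Corollary~\ref{cor:ranges}). For matrices of rank $r<d$ in general position, the condition is that $r$ does not divide $d$. To our knowledge, only monotonicity and examples of cycling were previously available for this criterion and power.

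\section{Proof of the Two-Cycle Theorem}

From now on, $\phi(M)=-\tr(M^{-1})$ and $\lambda=1$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. For any $w\in\bbR^n$ with $M:=M(w)\succ0$, write
\[
X:=M^{-1},\qquad h(w):=\tr X=-f(w),\qquad g_i(w):=\frac{\nabla_if(w)}{h(w)}=\frac{\tr(XA_iX)}{h(w)}>0 .
\]
Since $\sum_iw_ig_i(w)=1$, MA iterates the map $\F(w):=w\circ g(w)$, which preserves supports. By the concavity of $f$,
\begin{equation}
w\in\Delta_n^+\ \text{is optimal}\quad\Longleftrightarrow\quad g_i(w)\le1\ \text{ for all }i\in[n].\label{eq:opt}
\end{equation}
We often drop the argument $w$, and use the superscript $+$ for quantities evaluated at $w^+:=\F(w)$.

Let us first make decomposability precise. For $S\subseteq[n]$, let $V_S$ be the sum of the ranges of $A_i$, $i\in S$. We call $S$ \emph{spanning} if $V_S=\bbR^d$, so that $\Delta_n^+$ consists of the designs with spanning support. A partition of a spanning set $S$ into nonempty sets $S_1,\dots,S_m$ is \emph{direct} if $\bbR^d=V_{S_1}\oplus\dots\oplus V_{S_m}$, and $S$ is \emph{decomposable} if it has a direct partition with $m\ge2$. With $N:=\sum_{i\in S}A_i$, the \emph{components} of $S$ are the connected components of the graph on $S$ that joins $i$ and $j$ when $A_iN^{-1}A_j\ne0$.

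\begin{lemma}\label{lem:comp}
Let $S$ be spanning.
\begin{enumerate}[label=(\roman*)]
\item A partition of $S$ is direct if and only if each part is a union of components.
\item Given $t\in\bbR^S$, there is a matrix $R$ with $A_iR=t_iA_i$ for all $i\in S$ if and only if $t$ is constant on each component.
\item If $w\ge0$ has support $S$, and $t>0$ is constant on each component, then $\nabla_if(t\circ w)=t_i^{-2}\nabla_if(w)$ for all $i\in S$.
\end{enumerate}
\end{lemma}

\noindent The proof is elementary and is given in Appendix~\ref{app:comp}. The next lemma computes the gain of one iteration. The identity in it is the remainder term of the matrix Cauchy--Schwarz inequality used in~\cite{Zhao}, and the inequality is an analogue of a two-step estimate for restarted conjugate gradients (cf.~\cite[Eq.~(5)]{CST}).

\begin{lemma}\label{lem:gain}
For $w\in\Delta_n^+$, the gain $\delta(w):=h-h^+$ satisfies
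\begin{equation}
\delta(w)=\sum_iw_ig_i\big\|A_i^{1/2}(g_i^{-1}X-X^+)\big\|^2\;\ge\;\sum_iw_i\Big(\sqrt h-\sqrt{h^+g_ig_i^+}\Big)^2 .\label{eq:gain}
\end{equation}
\end{lemma}

\begin{proof}
Expanding the first sum gives $\tr(XMX)-2\tr(XMX^+)+\tr(X^+M^+X^+)=h-h^+$. The inequality is the reverse triangle inequality, since $\|A_i^{1/2}X\|^2=hg_i$ and $\|A_i^{1/2}X^+\|^2=h^+g_i^+$.
\end{proof}

\noindent It is convenient to introduce the matrix $R:=XM^+$, for which
\begin{equation}
MR=M^+,\qquad RX^+=X,\qquad X^+M=R^{-1},\qquad g_i^{-1}X-X^+=g_i^{-1}(R-g_iI)X^+.\label{eq:R}
\end{equation}
We can now describe all the points at which MA makes no progress.

\begin{prop}\label{prop:cycles}
For $w\in\Delta_n^+$ with support $S$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\delta(w)=0$;
\item $\F(\F(w))=w$;
\item $g(w)$ is constant on each component of $S$;
\item $w\propto t\circ\bar w$, where $\bar w$ has support $S$ and is optimal among the designs supported in $S$, and $t>0$ is constant on each component of $S$.
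\end{enumerate}
In this case $w^+\propto t^{-1}\circ\bar w$. Moreover, with $\alpha:=\sum_i(w_iw_i^+)^{1/2}$,
\begin{equation}
\bar w=\alpha^{-1}(w\circ w^+)^{1/2}\qquad\text{and}\qquad h(\bar w)=\alpha^2h(w).\label{eq:alpha}
\end{equation}
\end{prop}

\begin{proof}
If (a) holds, then~\eqref{eq:gain} gives $g_ig_i^+=1$ on $S$, which is (b). Conversely, (b) implies (a) because $\delta\ge0$.

By~\eqref{eq:gain} and~\eqref{eq:R}, (a) holds if and only if $A_iR=g_iA_i$ for all $i\in S$. Any matrix $R'$ with this property satisfies $MR'=M^+$, and hence equals $R$. Thus (a) and (c) are equivalent by Lemma~\ref{lem:comp}(ii).

Next, a design $\bar w$ with support $S$ is optimal among the designs supported in $S$ if and only if $\nabla f(\bar w)$ is constant on $S$. Under (c), Lemma~\ref{lem:comp}(iii) shows that $\bar w\propto g^{1/2}\circ w$ has this property, which gives (d). Under (d), the same lemma gives $g\propto t^{-2}$ on $S$. This yields (c), the formula for $w^+$, and the first part of~\eqref{eq:alpha}. Finally, since $\bar w=\alpha^{-1}g^{1/2}\circ w$, we have $\nabla_if(\bar w)=\alpha^2g_i^{-1}\nabla_if(w)=\alpha^2h(w)$ on $S$, and $h(\bar w)=\ipt{\bar w}{\nabla f(\bar w)}$.
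\end{proof}

\begin{remark}
In~\cite[Example~1]{Zhao}, the components are $\{1\}$ and $\{2\}$, and $\bar w=(1/2,1/2)$. At the other extreme, if $[n]$ is indecomposable, then (c) and~\eqref{eq:opt} show that $f(w^{k+1})>f(w^k)$ unless $w^k$ is optimal. This case of strict monotonicity is not covered by~\cite[Proposition~2]{Zhao}, which requires $\psi$ to be strictly concave.
\end{remark}

Lemma~\ref{lem:gain} bounds the displacement $w^{k+2}-w^k$ by a multiple of $\delta(w^k)^{1/2}$, whereas monotonicity only makes $\delta(w^k)$ summable. We therefore look for quantities whose change is of order $\delta$. This strategy is used for conjugate gradients in~\cite[Lemma~2.1]{CST}, following work of Zhuk cited there, and logarithmic combinations of weights appear in~\cite[Lemma~2.2]{CST}. For the A-criterion, the next two lemmas supply enough such quantities to determine the limit.

Let $\calC:=\{w\in\Delta_n^+:h(w)\le h(w^0)\}$. This set is invariant under $\F$, and it is compact because $M(w)\succeq I/h(w^0)$ on it. Hence on $\calC$, the numbers $h$ and $g_i$ and the matrices $M$ and $R$ are bounded, and so are their inverses. The constants in $O(\cdot)$ below are independent of $w\in\calC$. With $\epsilon_i:=g_ig_i^+-1$, we have
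\begin{equation}
\sum_iw_i\big\|A_i^{1/2}(R-g_iI)\big\|^2=O(\delta)\qquad\text{and}\qquad\sum_iw_i\epsilon_i^2=O(\delta).\label{eq:small}
\end{equation}
The first bound follows from~\eqref{eq:gain} and~\eqref{eq:R}. For the second, \eqref{eq:gain} gives $\sum_iw_i(h-h^+g_ig_i^+)^2=O(\delta)$, and $h-h^+g_ig_i^+=\delta-h^+\epsilon_i$.

\begin{lemma}[Reflection of moments]\label{lem:moments}
Define $\mu_j(w):=\sum_iw_ig_i(w)^j$. For every fixed integer $j$,
\[
\mu_{1-j}(w^+)=\mu_j(w)+O(\delta(w)),\qquad w\in\calC .
\]
\end{lemma}

\begin{proof}
For an integer $l$, let $N_l:=\sum_iw_ig_i^lA_i$. By~\eqref{eq:small},
\[
R^\top N_lR-R^\top N_{l+1}-N_{l+1}R+N_{l+2}=\sum_iw_ig_i^l\,(R-g_iI)^\top A_i(R-g_iI)=O(\delta).
\]
The left-hand side vanishes when each $N_l$ is replaced by $MR^l$. Since $N_0=M$ and $N_1=MR$, and $R^{-1}$ is bounded, induction in both directions gives $N_l=MR^l+O(\delta)$ for every fixed $l$. Using the definitions of $g_i$ and $g_i^+$, and then~\eqref{eq:R}, we obtain
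\begin{align*}
\sum_iw_ig_i^{j}&=\frac{\tr(XN_{j-1}X)}{h}=\frac{\tr(R^{j-1}X)}{h}+O(\delta),\\
\sum_iw_ig_i^{j+1}g_i^+&=\frac{\tr(X^+N_{j+1}X^+)}{h^+}=\frac{\tr(R^{j-1}X)}{h^+}+O(\delta).
\end{align*}
As $h-h^+=\delta$, subtraction gives $\sum_iw_ig_i^j\epsilon_i=O(\delta)$. The numbers $1+\epsilon_i$ lie in a compact subset of $(0,\infty)$, so by Taylor's theorem,
\[
\mu_{1-j}(w^+)=\sum_iw_ig_i^j(1+\epsilon_i)^{1-j}=\mu_j(w)+(1-j)\sum_iw_ig_i^j\epsilon_i+O\Big(\sum_iw_i\epsilon_i^2\Big).
\]
The second bound in~\eqref{eq:small} completes the proof.
\end{proof}

\noindent The next lemma controls the directions in which the weights can move without changing $M(w)$.

\begin{lemma}\label{lem:log}
Let $u\in\calC$ have support $S$ and satisfy $\delta(u)=0$. Fix $\eta>0$ and $z\in\bbR^S$ with $\sum_{i\in S}z_iA_i=0$. Then
\[
\sum_{i\in S}z_i\ln g_i(w)=O(\delta(w))\qquad\text{for }w\in\calC\text{ with }\min_{i\in S}w_i\ge\eta .
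\]
\end{lemma}

\begin{proof}
Let $T$ be a component of $S$. The components span independent subspaces, so $\sum_{i\in T}z_iA_i=0$. Hence $\sum_{i\in T}z_ig_i(w)=0$ for all $w\in\Delta_n^+$. Taking $w=u$ and using Proposition~\ref{prop:cycles}(c), we also get $\sum_{i\in T}z_i=0$.

Fix $j\in T$. For $i\in T$, the linear functional $(R',t)\mapsto t_i-t_j$ vanishes on the kernel of the linear map $(R',t)\mapsto(A_l^{1/2}(R'-t_lI))_{l\in S}$, by Lemma~\ref{lem:comp}(ii). It therefore factors linearly through this map. Evaluating at $(R,g)$, and using~\eqref{eq:small} and $w_l\ge\eta$ on $S$, we get $g_i-g_j=O(\delta^{1/2})$. Thus
\[
\ln g_i=\ln g_j+(g_i-g_j)/g_j+O(\delta),\qquad i\in T.
\]
After multiplying by $z_i$ and summing over $T$, only the $O(\delta)$ term remains. Now sum over the components.
\end{proof}

\begin{theorem}[Two-cycle theorem]\label{thm:cycle}
For every $w^0\in\ri\Delta_n$, the limits $u:=\lim_kw^{2k}$ and $v:=\lim_kw^{2k+1}$ exist in $\Delta_n^+$. They satisfy $\F(u)=v$, $\F(v)=u$, and $g_i(u)g_i(v)\le1$ for all $i\in[n]$. Exactly one of the following holds:
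\begin{enumerate}[label=(\roman*)]
\item $u=v$, and this design is optimal;
\item $u\ne v$, their common support is decomposable, and $f(u)=f(v)<f^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_k:=\delta(w^k)$, so that $\sum_k\delta_k\le h(w^0)$, and let $\Omega\subseteq\calC$ be the set of limit points of $\{w^{2k}\}$. On $\Omega$, the function $h$ is constant and $\delta$ vanishes. Since $\F(\F(w))-w=w\circ\epsilon$, \eqref{eq:small} gives $w^{k+2}-w^k\to0$. Hence $\Omega$ is connected.

\emph{Step 1: $M(\cdot)$ is constant on $\Omega$.} Applying Lemma~\ref{lem:moments} twice gives $\mu_j(w^{k+2})-\mu_j(w^k)=O(\delta_k+\delta_{k+1})$. Therefore $\mu_j(w^{2k})$ converges for every $j$. For $u\in\Omega$, the numbers $\mu_j(u)$ are the moments of the distribution that puts mass $u_i$ at $g_i(u)$. Finitely supported distributions with the same moments coincide, so the finite set $\{g_i(u):u_i>0\}$ does not depend on $u\in\Omega$.

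Consequently, there are only finitely many possibilities for the support $S$ of $u\in\Omega$ together with the vector $(g_i(u))_{i\in S}$. If $u,u'\in\Omega$ share these data, then $\nabla f(u)$ and $\nabla f(u')$ agree on $S$, and
\[
\ipt{\nabla\phi(M(u))-\nabla\phi(M(u'))}{M(u)-M(u')}=\ipt{\nabla f(u)-\nabla f(u')}{u-u'}=0 .
\]
The strict concavity of $\phi$ gives $M(u)=M(u')$. Thus $M(\Omega)$ is finite and connected, and hence a single point.

\emph{Step 2: $\Omega$ is a single point.} Choose $u\in\Omega$ whose support $S$ has the largest cardinality, and suppose that $\Omega\ne\{u\}$. Take $0<\rho<\min_{i\in S}u_i$ so small that the closed ball $B$ of radius $\rho$ about $u$ does not contain $\Omega$. Choose even indices $a_l\to\infty$ with $w^{a_l}\in B$ and $w^{a_l}\to u$, and let $b_l>a_l$ be the first even index with $w^{b_l}\notin B$. Passing to a subsequence, we may assume that $w^{b_l}\to u'\in\Omega$. Since $w^{k+2}-w^k\to0$, we have $\|u'-u\|=\rho$. The support of $u'$ therefore contains $S$, and so equals $S$. By Step~1, $z:=u'-u$ satisfies $\sum_{i\in S}z_iA_i=0$.

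For even $k\in[a_l,b_l)$ and $i\in S$, the weight $w_i^k$ is at least $u_i-\rho>0$. As $g$ is bounded away from zero on $\calC$, a uniform positive lower bound holds for odd $k$ as well. Lemma~\ref{lem:log} now gives
\[
\sum_{i\in S}z_i\big(\ln w_i^{b_l}-\ln w_i^{a_l}\big)=\sum_{k=a_l}^{b_l-1}\sum_{i\in S}z_i\ln g_i(w^k)=O\Big(\sum_{k\ge a_l}\delta_k\Big)\longrightarrow0 .
\]
Hence $\sum_{i\in S}(u_i'-u_i)(\ln u_i'-\ln u_i)=0$, which forces $u'=u$, a contradiction.

\emph{Step 3: the two cases.} We have shown that $w^{2k}\to u$. By continuity, $w^{2k+1}\to v:=\F(u)$ and $\F(v)=u$. The positive bounded sequence $\{w_i^{2k}\}_k$ has successive ratios tending to $g_i(u)g_i(v)$, so this product is at most one. If $u=v$, then $u$ is optimal by~\eqref{eq:opt}. If $u\ne v$, then $g(u)$ is not constant on $S$, so $S$ has at least two components by Proposition~\ref{prop:cycles}. Also $\alpha<1$ in~\eqref{eq:alpha} by the Cauchy--Schwarz inequality, and so $f(v)=f(u)<f(\bar w)\le f^*$.
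\end{proof}

\begin{remark}
By~\eqref{eq:alpha}, the limiting efficiency $f^*/f(u)$ is at most $\lim_k\big(\sum_i(w_i^kw_i^{k+1})^{1/2}\big)^2$. This limit equals one if and only if MA solves~\eqref{eq:OED}.
\end{remark}

\subsection{Almost-everywhere failure of MA}

Which case of Theorem~\ref{thm:cycle} should one expect? Call an optimal design $w^*$ with support $S$ \emph{nondegenerate} if the matrices $A_i$, $i\in S$, are linearly independent and $g_j(w^*)<1$ for all $j\notin S$. Such a design is the only optimal one. Indeed, the optimal moment matrix is unique by strict concavity, so every optimal design has the same gradient as $w^*$ and is supported in $S$.

We need two lemmas. The first is a standard type of statement about attracting manifolds of fixed points, and we prove it in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Let $G=(G_1,G_2)$ be a $C^2$ map from a neighborhood of $0$ in $\bbR^a\times\bbR^b$ to $\bbR^a\times\bbR^b$. Suppose that $G(x,0)=(x,0)$ for $x$ near $0$, and that all eigenvalues of $D_yG_2(0)$ have modulus less than one. Then there are $C>0$, $\theta\in(0,1)$ and an open neighborhood $U$ of $0$ such that:
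\begin{enumerate}[label=(\roman*)]
\item the orbit of each $(x_0,y_0)\in U$ tends to a point $(x_\infty,0)$, and is within $C\theta^k\|y_0\|$ of it after $k$ steps;
\item distinct points of $U$ with the same $y_0$ have distinct limits.
\end{enumerate}
\end{lemma}

\noindent The second lemma passes from local to global statements, as in proofs that gradient descent avoids saddle points~\cite{Lee}. Here the Jacobian is handled by a parity argument.

\begin{lemma}\label{lem:null}
The preimage under $\F:\ri\Delta_n\to\ri\Delta_n$ of a Lebesgue-null set is null.
\end{lemma}

\begin{proof}
Let $\bar\F(w):=w\circ\nabla f(w)$ for $w>0$. Then
\[
\bar\F_i(w)=w_i\,\big\|A_i^{1/2}\operatorname{adj}M(w)\big\|^2\big/(\det M(w))^2 .
\]
Fix $\beta\in\bbR^n$ with rationally independent entries, and order the monomials $w^\gamma$ by $\ipt\beta\gamma$. If a nonzero polynomial $p$ has leading monomial $w^\gamma$, then $w_j\partial_jp/p\to\gamma_j$ along the curve $w=(\tau^{\beta_1},\dots,\tau^{\beta_n})$ as $\tau\to\infty$. If $p$ is a sum of squares of real polynomials, then all entries of $\gamma$ are even, because the leading coefficients of the squares are positive and cannot cancel.

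Hence, along this curve, the matrix $(\partial\ln\bar\F_i/\partial\ln w_j)_{ij}$ tends to an integer matrix that is congruent to the identity modulo $2$, and so has odd determinant. The Jacobian determinant of $\bar\F$ is therefore a nonzero rational function. Outside its zero set, which is null, $\bar\F$ is a local diffeomorphism. So preimages of null sets under $\bar\F$ are null. Finally, $\bar\F$ is homogeneous, so the cone over $\F^{-1}(E)$ is the preimage under $\bar\F$ of the cone over $E$. A subset of $\ri\Delta_n$ is null if and only if its cone is null.
\end{proof}

\begin{theorem}\label{thm:ae}
Let $w^*$ be a nondegenerate optimal design with support $S$.
\begin{enumerate}[label=(\roman*)]
\item If $S$ is indecomposable, then $w^k\to w^*$ at a linear rate for all $w^0$ near $w^*$.
\item If $S$ is decomposable, then for almost every $w^0\in\ri\Delta_n$, MA converges to a cycle of two distinct designs and $\lim_kf(w^k)<f^*$.
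\end{enumerate}
\end{theorem}

\begin{proof}
Near $w^*$, the map $\F$ is smooth and preserves the affine hull of $\Delta_n$. We compute its derivative $J$ at $w^*$ on $H:=\{y:\sum_iy_i=0\}$. Below, $X$, $h$ and $g$ are evaluated at $w^*$, so that $g_i=1$ on $S$. For $j\notin S$ we have $(Jy)_j=g_jy_j$. Thus the subspace $H_S\subseteq H$ of vectors supported in $S$ is invariant, and the eigenvalues on $H/H_S$ are the numbers $g_j\in(0,1)$.

Equip $\bbR^S$ with the inner product $\ipt st_*:=\sum_iw_i^*s_it_i$, and define
\[
Y(t):=\sum_{i\in S}w_i^*t_iA_i,\qquad (Qt)_i:=\tr\big(XA_iXY(t)X\big)/h .
\]
The derivative of $h$ vanishes on $H_S$. Hence for $y=w^*\circ t\in H_S$, we have $Jy=w^*\circ(t-2Qt)$. The form $\ipt s{Qt}_*=\tr(XY(s)XY(t)X)/h$ is symmetric. It is positive definite, since $Y$ is injective by nondegeneracy. Expanding the squares gives
\[
\sum_{i\in S}w_i^*\big\|A_i^{1/2}\big(t_iI-XY(t)\big)X\big\|^2=h\,\ipt t{t-Qt}_* .
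\]
So the eigenvalues of $Q$ lie in $(0,1]$, and $Qt=t$ if and only if $A_iXY(t)=t_iA_i$ for all $i\in S$. Any $R'$ with $A_iR'=t_iA_i$ on $S$ satisfies $M(w^*)R'=Y(t)$. By Lemma~\ref{lem:comp}(ii), it follows that $Qt=t$ if and only if $t$ is constant on each component of $S$.

Let $m$ be the number of components, and let $P\subseteq H_S$ consist of the vectors $w^*\circ t$ with such $t$. Then $\dim P=m-1$ and $J=-I$ on $P$. Since $Q$ is self-adjoint, all eigenvalues of $J$ on $H/P$ lie in $(-1,1)$. By Proposition~\ref{prop:cycles}(d), $\F^2$ fixes every point of $w^*+P$ near $w^*$. Thus Lemma~\ref{lem:local} applies to $G=\F^2$, with $w^*$ as the origin, $x\in P$, and $y$ in a complement of $P$ in $H$.

If $m=1$, then $P=\{0\}$ and (i) follows. If $m\ge2$, let $E$ be the Borel set of points in $U\cap\ri\Delta_n$ whose even iterates tend to $w^*$. By Lemma~\ref{lem:local}(ii), $E$ meets each translate of $P$ at most once, so it is null by Fubini's theorem. In case (i) of Theorem~\ref{thm:cycle} we have $w^k\to w^*$, and hence $w^0\in\bigcup_k\F^{-k}(E)$. This union is null by Lemma~\ref{lem:null}, which proves (ii).
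\end{proof}

\begin{remark}
If the $A_i$ have rank one and $w^*$ is saturated, i.e., $|S|=d\ge2$, then each point of $S$ is a component and linear independence is automatic. So (ii) applies as soon as $g_j(w^*)<1$ off the support. For a general power, $I-2Q$ becomes $I-2\lambda Q$, which has the eigenvalue $1-2\lambda$ on $P$. This is the constant that appears in~\cite[Proposition~4]{Zhao}. A related spectral computation, for the D-criterion and an optimum with full support, is in Yu~\cite{Yu2}.
\end{remark}

\begin{corollary}\label{cor:ranges}
Fix nonzero subspaces $V_1,\dots,V_n$ that span $\bbR^d$, and consider the instances in which $A_i$ has range $V_i$ for each $i$.
\begin{enumerate}[label=(\roman*)]
\item If no spanning set is decomposable, then MA converges to an optimal design on every instance, from every $w^0\in\ri\Delta_n$.
\item Otherwise, on a nonempty open set of these instances, $\lim_kf(w^k)<f^*$ for almost every $w^0$.
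\end{enumerate}
If $r<d$ and $\dim V_S=\min\{r|S|,d\}$ for all $S$, then (ii) occurs exactly when $r$ divides $d$.
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:cycle}. For (ii), take a decomposable spanning set, and let $S$ be a minimal spanning subset of it. Then $S$ meets every part of a direct partition of the larger set, so $S$ is decomposable. By minimality, $V_i\not\subseteq V_{S\setminus\{i\}}$ for all $i\in S$. Hence the $A_i$, $i\in S$, are linearly independent, and the best design $\bar w$ supported in $S$ has support exactly $S$. Let $\hat w$ be the uniform design on $S$. Then
\[
g_j(\bar w)\le\tr(A_j)\,h(\bar w)\le\tr(A_j)\,h(\hat w),\qquad j\notin S.
\]
Requiring the right-hand side to be less than one for all $j\notin S$ defines a nonempty open set of instances. On this set $\bar w$ is a nondegenerate optimal design, and Theorem~\ref{thm:ae}(ii) applies.

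For the last claim, each part of a direct partition with $m\ge2$ spans a proper subspace, so $d=\sum_br|S_b|$. Conversely, if $r$ divides $d$, then any $d/r\ge2$ indices form a decomposable spanning set.
\end{proof}

\subsection{Illustrating Examples}

\begin{example}[Quadratic regression]\label{eg:quad}
Let $x_1,\dots,x_n\in[-1,1]$ be $n\ge4$ distinct points that include $-1$, $0$ and $1$, and let $A_i=a_ia_i^\top$ with $a_i=(1,x_i,x_i^2)^\top$. Let $w^*$ put the weights $1/4,1/2,1/4$ on $-1,0,1$. Then $h(w^*)=8$ and $M(w^*)^{-1}a_i=(2-2x_i^2,\,2x_i,\,4x_i^2-2)^\top$, so that
\[
g_i(w^*)=1-\tfrac52\,x_i^2(1-x_i^2).
\]
Thus $w^*$ is optimal, nondegenerate and saturated. Any three of the $a_i$ are independent, so $[n]$ itself is indecomposable. By Proposition~\ref{prop:cycles}, MA strictly increases $f$ at every iteration, from every $w^0\in\ri\Delta_n$. Nevertheless, by Theorem~\ref{thm:ae}, $\lim_kf(w^k)<f^*$ for almost every $w^0$, however fine the grid is.
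\end{example}

\begin{example}[A cycle on the wrong support]\label{eg:wrong}
Theorem~\ref{thm:ae}(i) cannot be made global. Let $A_i=a_ia_i^\top$ with
\[
a_1=(3,1)^\top,\qquad a_2=(3,-1)^\top,\qquad a_3=\tfrac9{20}(3a_1+a_2).
\]
Suppose that $w$ is supported on $\{i,j\}$. Let $b_i,b_j$ be the basis dual to $a_i,a_j$, and write the third vector as $a_l=c_ia_i+c_ja_j$. Then $h=\|b_i\|^2/w_i+\|b_j\|^2/w_j$ and $Xa_l=c_ib_i/w_i+c_jb_j/w_j$. The best such design has weights proportional to $\|b_i\|$ and $\|b_j\|$, and at this design
\[
g_l=c_i^2+c_j^2-2c_ic_j\cos\angle(a_i,a_j).
\]
This gives $g_3=1.053$, $g_2>9$ and $g_1=\frac{481}{729}+\frac{40}{81}\cdot\frac{17}{\sqrt{370}}>1.09$ for the three pairs. By~\eqref{eq:opt}, the optimal design has support $\{1,2,3\}$. This support is indecomposable and the $A_i$ are linearly independent, so Theorem~\ref{thm:ae}(i) applies.

On the edge $w_3=0$, the map $\F$ swaps $w_1$ and $w_2$, and
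\[
g_3(w)=\tfrac{81}{400}\big(9w_2/w_1+w_1/w_2-\tfrac{24}5\big).
\]
At $u=(1/3,2/3,0)$ we get $g_3(u)\,g_3(\F(u))=2.77425\times0.34425<0.96$. Apply Lemma~\ref{lem:local} to $\F^2$ at $u$, with $y=w_3$. It shows that from every $w^0$ near $u$, MA converges to a two-cycle on this edge. The limit thus omits an experiment that the optimal design needs, and no averaging of the two limiting designs can recover it. This open set of starting points contains rational vectors. By listing each $A_i$ with a suitable multiplicity, we obtain the same failure from the uniform design.
\end{example}

\section{Discussions and Open Problems}

Example~\ref{eg:quad} shows that strict monotonicity along the whole trajectory does not ensure convergence to $f^*$. The obstruction lies on the boundary of the simplex: as the weights of non-optimal experiments vanish, the remaining support can become decomposable, and the oscillation between its components is no longer damped. Thus the behavior in~\cite[Example~1]{Zhao} is the typical one whenever the optimal design is nondegenerate and saturated. We leave three questions open.
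\begin{itemize}
\item (Singular linear criteria) For $-\tr(LM^{-1})$, the even iterates always converge if $L\succ0$, while by~\cite{CST} they need not converge if $L$ has rank one and $d\ge5$. What happens if $L$ has rank $d-1$?
\item (Degenerate optima) Does Theorem~\ref{thm:ae}(ii) hold under the sole assumption that the set $\{i:g_i(w^*)=1\}$ is decomposable?
\item (Continuous design spaces) Does the failure in Example~\ref{eg:quad} persist if MA starts from a positive density on $[-1,1]$?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

(i) The subspaces spanned by distinct components are orthogonal for the inner product $x^\top N^{-1}y$, which proves the ``if'' part. Conversely, given a direct partition, form an invertible matrix $B$ by concatenating bases of $V_{S_1},\dots,V_{S_m}$. For $i\in S_b$, the matrix $B^{-1}A_iB^{-\top}$ vanishes outside the $b$-th diagonal block. Hence $B^\top N^{-1}B$ is block diagonal, and $A_iN^{-1}A_j=0$ whenever $i$ and $j$ lie in different parts.

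(ii) The equation $A_iR=t_iA_i$ says that the range of $A_i$ lies in the eigenspace of $R^\top$ for $t_i$. Eigenspaces are independent, so the level sets of $t$ form a direct partition, and (i) applies. Conversely, if $t$ is constant on each component $T$, let $R^\top$ act on $V_T$ as multiplication by that constant.

(iii) Take $R$ as in (ii), and let $X:=M(w)^{-1}$ and $X':=M(t\circ w)^{-1}$. Since $M(t\circ w)=M(w)R$, we have $X'=R^{-1}X$, and so $A_iX'=t_i^{-1}A_iX$ for $i\in S$. This identity and its transpose give $X'A_iX'=t_i^{-2}XA_iX$. Now take traces.\qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

Choose a norm on $\bbR^b$ and $\theta<1$ such that $D_yG_2(0)$ has operator norm less than $\theta$. We write $|\cdot|$ for this norm, the Euclidean norm on $\bbR^a$, and the induced operator norms. Since $G$ is $C^2$ and $G(x,0)=(x,0)$, there are $\rho,c>0$ such that for $|x|,|y|\le\rho$,
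\[
|D_yG_2|\le\theta,\qquad|D_yG_1|\le c,\qquad|D_xG_2|\le c|y|,\qquad|D_xG_1-I|\le c|y| .
\]
In particular, $|G_2(x,y)|\le\theta|y|$ and $|G_1(x,y)-x|\le c|y|$. Let $U:=\{|x|<\eta,\,|y|<\eta\}$, where $\eta(1+c/(1-\theta))\le\rho$. By induction, an orbit starting in $U$ satisfies $|x_k|\le\rho$, $|y_k|\le\theta^k|y_0|$ and $|x_{k+1}-x_k|\le c\theta^k|y_0|$. This proves (i).

For (ii), let $(\xi_k,\zeta_k)$ be the difference of two such orbits, with $\zeta_0=0$ and $\xi_k\to0$, and let $D:=\sup_k|\xi_k|$. On the segment joining their $k$-th points we have $|y|\le\eta\theta^k$, so
\[
|\zeta_{k+1}|\le\theta|\zeta_k|+c\eta\theta^kD,\qquad|\xi_{k+1}-\xi_k|\le c|\zeta_k|+c\eta\theta^kD .
\]
The first bound gives $\sum_k|\zeta_k|\le c\eta D/(1-\theta)^2$. As $\xi_k\to0$, the second then gives
\[
D\le\sum_k|\xi_{k+1}-\xi_k|\le\eta D\Big(\frac{c^2}{(1-\theta)^2}+\frac c{1-\theta}\Big).
\]
For sufficiently small $\eta$ this forces $D=0$, so the two starting points coincide.\qed

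\end{document}
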